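\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pp}{P_{\mathrm{prop}}}

\begin{document}

\title{A phase transition for posterior propriety in binary mixed models with crossed random effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditions for posterior propriety in generalized linear mixed models (GLMMs) are usually stated for one fixed data set. We ask whether a large data set drawn from the model is likely to have a proper posterior. For binary responses on a sparse crossed design, with a flat prior on the regression coefficients and the usual diffuse priors on the variance components, the answer can be no. With two random effects, we find the exact number of observations per level above which the probability of propriety tends to one and below which it does not. For the logit link, this threshold is the reciprocal of the norm of an explicit integral operator, and it exceeds $\varepsilon^{-1/2}$ when the event rate is $\varepsilon$. For continuous covariates, we also find the limiting probability of propriety. Under the logit link, it jumps at the threshold if some covariate has a nonzero effect. With $r\ge3$ random effects, the posterior is improper with probability tending to one below $\varepsilon^{-(r-1)/r}$ observations per level, and for the logit link this order is sharp.
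\end{abstract}

{\it Keywords: Bayesian GLMMs, Crossed design, Improper prior, Negative cycle, Random digraph, Rare events, Separation}

\section{Introduction}
\label{sec:int}

Binary responses are often classified by several factors at once, such as customers and products, or students and test items. The standard model for such data is a generalized linear mixed model (GLMM) with a random intercept for each level of each factor. In large applications the factors have many levels, and few of their combinations are observed. A default Bayesian analysis puts a flat prior on the regression coefficients and diffuse priors on the variance components. The posterior may then be improper, and the output of a Markov chain sampler need not reveal this \citep{HC96}.

Several authors give conditions for propriety. Write $X$ and $Z$ for the fixed and random effects design matrices, and $p$ for the number of columns of $X$. \citet{NM95} treat one variance component with known regression coefficients, and \citet{NK00} treat clustered data. The sufficient conditions of \citet{CSX02} and \citet{WR18} for binary data require that the responses cannot be separated by the fixed and random effects together. This fails as soon as one level carries only zeros or only ones. \citet{RR23} avoid any condition on $Z$ by giving each precision a gamma prior with shape greater than $p/2$, and they apply their result to a small two-way layout. They also study power priors and construct an approximate Jeffreys prior. For these more diffuse priors they need $(X,Z)$ to have full column rank, which is impossible for crossed random intercepts.

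All of these results concern a given data set. The two-way example of \citet{RR23} suggests a different question, which to our knowledge has not been asked. If the layout grows and the data really come from the model, does a diffuse prior eventually give a proper posterior? One might expect so, since consistent estimation in crossed binary models is possible under weak conditions on the design \citep{BGOV25}.

We show that the answer depends on the number $\kappa$ of observations per level. For two factors there is a critical value $\kappa_*$, which we determine for any link with light tails. Above it, the posterior is proper with probability tending to one. Below it, the probability of an improper posterior stays bounded away from zero, however large the sample. The same $\kappa_*$ serves for the approximate Jeffreys prior, the power priors and the vague gamma priors. For the logit link, $1/\kappa_*$ is the norm of the operator whose kernel is the Bernoulli standard deviation averaged over the covariates. For three or more factors, the probability of propriety tends to zero on sufficiently sparse designs, and we find the order of the critical density as a function of the event rate.

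The closest statistical results are the thresholds for the existence of the maximum likelihood estimate in high-dimensional logistic regression \citep{CS20}; see also \citet{Z26} for Bradley--Terry regression. The Gaussian geometry used by \citet{CS20} is not available for sparse indicator matrices. We work instead with the directed graph that \citet{F81} attached to the Rasch model. Our treatment of its cycles follows \citet{MW13}, who used a Poisson approximation to study cycles of small mean weight in a complete graph with independent exponential weights, and who found a discontinuity of the kind that appears below. Here the weights are vectors, the arcs are dependent through the random effects, and all directions in the coefficient space must be handled together.

Section~\ref{sec:two} describes the model and gives the results for two factors. Section~\ref{sec:many} treats three or more factors. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:disc} discusses what remains open. The proofs are collected in the Appendix.

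\section{Posterior propriety with two crossed random effects}
\label{sec:two}

We set up the model for any number $r\ge2$ of factors. Factor $j$ has $q_j$ levels, and $q=q_1+\dots+q_r$. An observation $e$ lies in a cell $(i_1,\dots,i_r)$ and has a covariate $w_e\in\R^d$, where $d=p-1\ge0$. With $x_e^\top=(1,w_e^\top)$, the model is
\begin{equation}
\label{eq:model}
Y_e\mid\beta,u\overset{ind}{\sim}\mathrm{Bernoulli}(F(\eta_e)),\qquad
\eta_e=x_e^\top\beta+u_{1i_1}+\dots+u_{ri_r},\qquad
u_j\overset{ind}{\sim}N(0,\sigma_j^2I_{q_j}).
\end{equation}
The distribution function $F$ is continuous, satisfies $0<F<1$, and has finite moments of all orders. The logit, probit and complementary log-log links qualify.

The prior on $\beta$ is flat. The $\sigma_j$ have independent priors with positive, possibly improper, densities $\pi_j$ such that
\begin{equation}
\label{eq:prior}
\int_0^1\pi_j(\sigma)\,d\sigma<\infty,\qquad
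\pi_j(\sigma)\asymp\sigma^{-2a_j-1}\quad\text{on }[1,\infty).
\end{equation}
Here $\asymp$ means that the ratio lies between two positive constants, which may depend on the data. The prior $\tau_j^{a_j-1}e^{-b_j\tau_j}$ on $\tau_j=\sigma_j^{-2}$ satisfies \eqref{eq:prior} if $b_j>0$, or if $b_j=0$ and $a_j<0$. The uniform and half-Cauchy priors on $\sigma_j$ \citep{G06} have $a_j=-1/2$ and $a_j=1/2$. The approximate Jeffreys prior of \citet{RR23} has the form
\[
\pi_J(\tau_j)\propto\Big[\sum_{m=1}^{q_j}\big\{\tau_j^{-2}-(\tau_j+c_{jm})^{-2}\big\}\Big]^{1/2},
\]
where the $c_{jm}\ge0$ are not all zero. It has order $\tau_j^{-1}$ at zero and $\tau_j^{-3/2}$ at infinity, so it satisfies \eqref{eq:prior} with $a_j=0$. The $c_{jm}$ are computed from the maximum likelihood fit without random effects, and we count the posterior as improper when that fit does not exist.

Put $a=a_1+\dots+a_r$, and call the prior \emph{diffuse} if $2a\le p$. The approximate Jeffreys and power priors are always diffuse. So are gamma priors with shapes at most $1/(2r)$, and half-Cauchy priors when $p\ge r$. The posterior is proper when
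\[
c(y)=\int_{\R_+^r}\int_{\R^p}L(\beta,\sigma\mid y)\,d\beta\prod_{j=1}^r\pi_j(\sigma_j)\,d\sigma<\infty,
\]
where $L$ is the likelihood with $u$ integrated out.

The data are generated as follows. Let $N=(q_1\cdots q_r)^{1/r}$ and fix $\kappa>0$. Independently for each cell, one observation is made with probability
\[
\omega=\kappa N^{1-r},
\]
and none is made otherwise. The expected sample size is $\kappa N$. A level of factor $j$ carries $\kappa_j=\kappa N/q_j$ observations on average, and $\kappa$ is the geometric mean of the $\kappa_j$. The covariates are drawn independently from a law $\mu$ with a nonsingular covariance matrix and an everywhere finite moment generating function. The responses follow \eqref{eq:model} with true intercept $\alpha$, true slopes $\gamma\in\R^d$, and fixed true variances, which may be zero. We write $G_j$ for the true law of an effect of factor $j$, $\varepsilon=\Pr(Y_e=1)$ for the event rate, and
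\[
\Pp=\Pr\{c(Y)<\infty\}.
\]
This probability is over the design, the covariates and the responses. Unless stated otherwise, limits are taken as $\min_jq_j\to\infty$ with everything else fixed.

\subsection{The threshold for a general link}

Let $r=2$, and call the levels of the two factors rows and columns. Define a directed graph $\D$ on the levels. An observation with $y_e=1$ is an arc from its row to its column, and one with $y_e=0$ is an arc from its column to its row. A \emph{cycle} always means a simple directed cycle. A cycle $\Gamma$ has length $2k$ for some $k\ge2$, and its \emph{score} is
\[
S(\Gamma)=\sum_{e\in\Gamma}(2y_e-1)w_e\in\R^d.
\]
A set in $\R^d$ is \emph{positively spanning} if no $\theta\ne0$ satisfies $\theta^\top s\ge0$ for all $s$ in the set. When $d=0$, every set is positively spanning.

For $\theta\in\R^d$, define the kernels
\begin{align*}
A_\theta(v,v')&=\int e^{-\theta^\top w}F(\alpha+\gamma^\top w+v+v')\,\mu(dw),\\
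B_\theta(v',v)&=\int e^{\theta^\top w}\{1-F(\alpha+\gamma^\top w+v+v')\}\,\mu(dw).
\end{align*}
They give integral operators $A_\theta:L^2(G_2)\to L^2(G_1)$ and $B_\theta:L^2(G_1)\to L^2(G_2)$. Let $\rho(\theta)$ be the spectral radius of $T_\theta=A_\theta B_\theta$. By Lemma~\ref{lem:spec} in the Appendix, $\rho$ has a unique minimizer $\theta_*$. Set
\[
\kappa_*=\rho(\theta_*)^{-1/2}.
\]

To describe the limit of $\Pp$, fix distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$. Suppose that the $2k$ cells along the route $i_1\to j_1\to i_2\to\dots\to j_k\to i_1$ are observed. Let $\nu_k(E)$ be the probability that this route is a cycle of $\D$ with score in $E$. Integrating first over the covariates and then over the effects gives
\begin{equation}
\label{eq:laplace}
\int e^{-\theta^\top s}\,\nu_k(ds)=\tr T_\theta^k.
\end{equation}
Let $\Pi$ be the Poisson process of points $(k,s)\in\{2,3,\dots\}\times\R^d$ with intensity
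\[
\nu(\{k\}\times E)=\kappa^{2k}\nu_k(E)/k,
\]
and define
\begin{equation}
\label{eq:psi}
\psi(\kappa)=\Pr\Big\{\text{the scores of $\Pi$ are positively spanning and }\sum_{(k,s)\in\Pi}(2k-1)>1-2a\Big\}.
\end{equation}

\begin{theorem}
\label{thm:two}
Let $r=2$. If $2a>p$, then $\Pp\to1$ for every $\kappa>0$. If $2a\le p$, the following statements hold.
\begin{enumerate}
\item If $\kappa>\kappa_*$, or if $\kappa=\kappa_*$ and $\theta_*=0$, then $\Pp\to1$.
\item In all other cases,
\[
0<\psi(\kappa)\le\liminf\Pp\le\limsup\Pp\le1-\exp\{-\nu(\theta_*^\top s\le0)\}<1.
\]
\item If $d=0$ or $\mu$ has a Lebesgue density, then $\Pp\to\psi(\kappa)$ for every $\kappa>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
There is no assumption on $q_1/q_2$. The critical expected sample size is $\kappa_*\sqrt{q_1q_2}$, however unequal the two factors are. In particular, impropriety can persist while the number of observations per column tends to infinity.
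\end{remark}

\begin{remark}
Corollary~1 of \citet{RR23} requires $a_j>p/2$ for both $j$. By Theorem~\ref{thm:two}, the priors in \eqref{eq:prior} for which $\Pp\to1$ at every $\kappa$ are exactly those with $a_1+a_2>p/2$. All the others share the threshold $\kappa_*$.
\end{remark}

\begin{remark}
The impropriety comes from complete separation \citep{AA84} by the fixed and random effects together. Under the assumption of part~3, the proof shows that the probability of such separation tends to $1-\psi(\kappa)$, with $\psi$ evaluated at $a=0$. Separation by $X$ alone has probability tending to zero, so checking $X$ does not detect the problem.
\end{remark}

\subsection{The threshold for the logit link}

Let $K:L^2(G_2)\to L^2(G_1)$ be the integral operator with kernel
\[
K(v,v')=\int\sqrt{F(1-F)}\,(\alpha+\gamma^\top w+v+v')\,\mu(dw),
\]
and let $\|K\|$ be its largest singular value.

\begin{theorem}
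\label{thm:logit}
Let $r=2$. For every link, $\kappa_*\le1/\|K\|$. For the logit link, the following statements hold.
\begin{enumerate}
\item $\theta_*=\gamma/2$, and
\[
\kappa_*=\frac1{\|K\|}\ge\frac1{\sqrt{\varepsilon(1-\varepsilon)}}.
\]
\item As $\alpha\to-\infty$ with the other parameters fixed,
\[
\kappa_*^2\,\varepsilon\longrightarrow\E\,e^{\gamma^\top w}\big/\big(\E\,e^{\gamma^\top w/2}\big)^2.
\]
\item If $2a\le p$ and $h=\kappa^2\varepsilon(1-\varepsilon)<1$, then $\Pp\le-\log(1-h)-h$ for all $q_1$ and $q_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:jump}
For the logit link and a diffuse prior, $\Pp\to1$ at $\kappa=\kappa_*$ if and only if $\gamma=0$. If $\gamma\ne0$, then $\psi(\kappa_*)<1$ while $\psi(\kappa)=1$ for all $\kappa>\kappa_*$. The jump has the same cause as the one in \citet{MW13}. At the threshold, the expected number of relevant cycles of length $2k$ is $O(k^{-3/2})$, which is summable.
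\end{remark}

\begin{remark}
The limit in part~2 does not involve the true variance components. For normal covariates it gives $\kappa_*\sim\varepsilon^{-1/2}\exp\{\Var(\gamma^\top w)/8\}$.
\end{remark}

\begin{remark}
The transition is special to binary data. A binomial response with $m\ge2$ trials amounts to $m$ binary responses in one cell, and if $0<y_e<m$, it forces $\eta_e=0$ in every separating direction. With probability tending to one, such observations meet arbitrarily many levels of each factor, and their $x_e$ span $\R^p$. Lemma~\ref{lem:cone} then gives $\Pp\to1$ for every $\kappa$. The same holds for Poisson responses with the log link. Indeed, as in the proof of Lemma~1 of \citet{RR23}, the likelihood of a count $y$ is at most a constant times $F^y(1-F)$ with $F$ logistic.
\end{remark}

\section{Posterior propriety with three or more crossed random effects}
\label{sec:many}

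With two factors, a few short cycles can make the posterior proper, so $\Pp$ does not tend to zero. With more factors, the corresponding small configurations are absent, and rare events require a denser design.

\begin{theorem}
\label{thm:many}
Let $r\ge3$, and suppose that each $q_j/N$ has a finite positive limit.
\begin{enumerate}
\item For every link, if $2a\le p$ and $\kappa^r\varepsilon^{r-1}<1$, then $\Pp\to0$.
\item For the logit link, there is a finite constant $H$, not depending on $\alpha$, $\kappa$ or the prior, such that $\Pp\to1$ whenever $\alpha\le0$ and $\kappa^r\varepsilon^{r-1}>H$.
\end{enumerate}
\end{theorem}

\begin{remark}
Together, Theorems~\ref{thm:logit} and~\ref{thm:many} show that for every $r\ge2$ the logistic model with a diffuse prior needs on the order of $\varepsilon^{-(r-1)/r}$ observations per level as $\alpha\to-\infty$. For $r\ge3$ we locate the transition only up to the constant $H$.
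\end{remark}

\begin{remark}
The proof of part~1 adapts the analysis of cores and of the pure literal rule for random Boolean formulas \citep[see][]{M05}. Part~2 combines a quantile argument with the Vapnik--Chervonenkis inequality.
\end{remark}

\section{Examples}
\label{sec:ex}

\subsection{Examples with rare events}

Consider a logistic model with $q_1=q_2=10^6$, an expected five million observations, and an event rate of one percent. About $50{,}000$ events are observed. Here $\kappa=5$ and $h=0.2475$, so part~3 of Theorem~\ref{thm:logit} gives $\Pp<0.037$. Thus the posterior is improper for more than $96$ percent of such data sets under the approximate Jeffreys prior, uniform priors on the $\sigma_j$, or $\mathrm{Gamma}(0.001,0.001)$ priors on the precisions. The bound holds for any covariates and true variances that give this event rate. It is unchanged for $q_1=10^7$ and $q_2=10^5$, when a column has $50$ observations on average.

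Next take three factors of equal size and an event rate of $0.001$. By Theorem~\ref{thm:many}, any fixed average below $100$ observations per level makes the posterior under these priors improper with probability tending to one.

\subsection{Examples with explicit limiting probabilities}

Let $r=2$, use the logit link, and suppose that $\gamma=0$ and $-1<a\le p/2$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of $K$. For $\kappa^2\lambda_1<1$, identity \eqref{eq:sym} in the Appendix shows that the number $Q$ of points of $\Pi$ is Poisson with mean $\bar\nu$, where
\[
e^{-\bar\nu}=\prod_l(1-\kappa^2\lambda_l)e^{\kappa^2\lambda_l}.
\]
If the model has only an intercept, then $\psi=1-e^{-\bar\nu}$. This is the limiting probability that $\D$ contains a cycle; the homogeneous version of that problem is treated by \citet{RRW20}.

If there are $d\ge1$ continuous covariates, then, given the cycle lengths, the scores are independent, symmetric and in general position. The formula of \citet{W62} gives
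\[
\psi=\Pr\{Q\ge1,\ \mathrm{Binomial}(Q-1,1/2)\ge d\}.
\]
For $d=1$ this is $(1-e^{-\bar\nu/2})^2$. When the true variances are zero, $K$ has rank one and $e^{-\bar\nu}=(1-h)e^h$ with $h=\kappa^2\varepsilon(1-\varepsilon)$. Table~\ref{tab:psi} shows how much one irrelevant covariate lowers the chance of a proper posterior.

\begin{table}[h]
\centering
\caption{Limit of $\Pp$ when the true slopes and variances are zero and $-1<a\le1/2$.}
\label{tab:psi}
\begin{tabular}{l|cccccc}
\hline\hline
$h$ & 0.25 & 0.50 & 0.75 & 0.90 & 0.99 & $\ge1$\\
\hline
Intercept only & 0.037 & 0.176 & 0.471 & 0.754 & 0.973 & 1\\
One covariate & 0.0003 & 0.008 & 0.074 & 0.254 & 0.699 & 1\\
\hline
\end{tabular}
\end{table}

\section{Discussion}
\label{sec:disc}

A large sample does not by itself guarantee a proper posterior in a crossed binary GLMM. Under diffuse priors, what matters is the number of observations per level, and rare events raise the number required. With two factors, choosing $a_1+a_2>p/2$ removes the problem asymptotically. A proper prior on all the parameters removes it for any design.

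Some questions remain. For $r\ge3$, we have not shown that the transition occurs at a single value of $\kappa$. Our covariates vary independently from cell to cell, and all cells are equally likely to be observed. It would be useful to allow covariates attached to levels, and levels of very unequal popularity. Finally, Remark~\ref{rem:jump} leaves open the width of the window in which the jump takes place.

\bigskip
\noindent{\Large\bf Appendix: Proofs}
\medskip

We write $\lesssim$ and $\gtrsim$ for inequalities up to a positive constant, and ``whp'' for ``with probability tending to one''. Let $M$ be the matrix whose row $e$ is $2y_e-1$ times row $e$ of $(X,Z)$. For $\zeta=(\beta,u)$, we have $(M\zeta)_e=(2y_e-1)\eta_e(\zeta)$. For $J\subseteq\{1,\dots,r\}$, put
\[
\C_J=\{\zeta:M\zeta\ge0,\ u_j=0\text{ for }j\notin J\},\qquad
\Delta_J=p+\sum_{j\in J}q_j-\dim\C_J,\qquad a_J=\sum_{j\in J}a_j.
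\]
We drop the subscript when $J=\{1,\dots,r\}$. Note that $\Delta_J\ge0$.

The first lemma is a deterministic tool and holds for any $X$ and $Z$. It combines the latent variable bound of \citet{CS01} with power counting on sections of the separation cone. \citet{KE26} use such sections to study posterior moments in models without random effects.

\begin{lemma}
\label{lem:cone}
(a) If $\Delta+2a\le p$, then $c(y)=\infty$.
(b) If $\C_\emptyset=\{0\}$ and $\Delta_J+2a_J>p$ for every nonempty $J$, then $c(y)<\infty$.
\end{lemma}

\begin{proof}
(a) For $t\ge1$, consider the points $\zeta+\zeta'$ with $\zeta\in\C$, $\|\zeta\|\le t$, $\zeta'\perp\C$ and $\|\zeta'\|\le1$. They fill a volume $\gtrsim t^{p+q-\Delta}$. At these points $(2y_e-1)\eta_e\ge-\|M\|$, so the conditional likelihood is bounded below. For $\sigma\in[t,2t)^r$, the normal density of $u$ there is $\gtrsim t^{-q}$, and this box has prior mass $\gtrsim t^{-2a}$. The box therefore contributes $\gtrsim t^{p-\Delta-2a}\ge1$ to $c(y)$. Sum over $t=1,2,4,\dots$.

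(b) Put $\bar\sigma_j=\max(\sigma_j,1)$ and
\[
V=\{\zeta:(M\zeta)_e\ge-1\text{ for all }e,\ \|u_j\|\le\bar\sigma_j\text{ for all }j\}.
\]
If $\delta$ has independent coordinates with law $F$, the conditional likelihood at $\zeta$ is at most $\Pr\{\min_e(M\zeta)_e\ge-\|\delta\|\}$. Write $u_j=\sigma_j\xi_j$ and $\bar u_j=\bar\sigma_j\xi_j$, so that $\|u-\bar u\|\le\|\xi\|$. If $\|\xi\|\le t$ and $\min_e(M\zeta)_e\ge-\|\delta\|$, then $(\beta,\bar u)$ lies in the dilate of $V$ by the factor $\|\delta\|+(1+\|M\|)t$. Now use
\[
e^{-\|\xi\|^2/2}=\int_0^\infty1\{\|\xi\|\le t\}\,te^{-t^2/2}\,dt
\]
and $\E\|\delta\|^{p+q}<\infty$ to obtain
\[
\int L(\beta,\sigma\mid y)\,d\beta\lesssim\mathrm{vol}(V)\prod_j\bar\sigma_j^{-q_j}.
\]

After relabelling the factors, it suffices to treat the region $\bar\sigma_1\ge\dots\ge\bar\sigma_r\ge\bar\sigma_{r+1}:=1$. Let $J_k=\{1,\dots,k\}$, let $W_k$ be the linear span of $\C_{J_k}$, and let $D_k=\dim W_k$. Then $\{0\}=W_0\subseteq\dots\subseteq W_r$. The distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints \citep{H52}. Hence $\mathrm{dist}(\zeta,W_k)\lesssim\bar\sigma_{k+1}$ for $\zeta\in V$ and $0\le k\le r$. In an orthonormal basis adapted to the $W_k$, the set $V$ thus lies in a box of volume $\lesssim\prod_k\bar\sigma_k^{D_k-D_{k-1}}$. It follows that
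\[
\int L(\beta,\sigma\mid y)\,d\beta\lesssim\prod_{k=1}^r(\bar\sigma_k/\bar\sigma_{k+1})^{p-\Delta_{J_k}}.
\]
For integers $l_1\ge\dots\ge l_r\ge l_{r+1}=0$, the set where $2^{l_j}\le\bar\sigma_j<2^{l_j+1}$ for all $j$ has prior mass $\lesssim\prod_j2^{-2a_jl_j}$. Its contribution is therefore
\[
\lesssim\prod_k2^{(l_k-l_{k+1})(p-\Delta_{J_k}-2a_{J_k})},
\]
which is summable over the differences $l_k-l_{k+1}\ge0$.
\end{proof}

In Lemmas~\ref{lem:single}--\ref{lem:pois} we take $r=2$. We write $\beta=(\beta_0,\theta)$ with $\theta\in\R^d$.

\begin{lemma}
\label{lem:single}
For each fixed $m$, whp $\C_\emptyset=\{0\}$ and $\Delta_{\{1\}},\Delta_{\{2\}}\ge m$.
\end{lemma}

\begin{proof}
For independent $w,w'\sim\mu$, the support of $w-w'$ is symmetric and spans $\R^d$. So there are finitely many open balls $O_l$, each of positive probability for $w-w'$, such that any choice of one point from each is positively spanning. Call a row $l$-mixed if it has observations $e,e'$ with $y_e=1$, $y_{e'}=0$ and $w_e-w_{e'}\in O_l$.

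Choose $b$ so that whp at least half of the true column effects lie in $[-b,b]$, and condition on such effects. The rows are then independent. A row has at least two observations in these columns with probability $\gtrsim\min\{1,(q_2\omega)^2\}$. Given this, it is $l$-mixed with probability bounded below. Since
\[
q_1\min\{1,(q_2\omega)^2\}=\min(q_1,\kappa^2q_2)\to\infty,
\]
the number of $l$-mixed rows tends to infinity in probability for each $l$.

On $\C_{\{1\}}$, a mixed row forces $\theta^\top(w_e-w_{e'})\ge0$. Hence $\theta=0$, and then $\beta_0+u_{1i}=0$ for each mixed row $i$. This gives $\Delta_{\{1\}}\ge m$ and $\C_\emptyset=\{0\}$. The argument for columns is the same.
\end{proof}

Let $R$ be $q$ minus the number of strongly connected components of $\D$. This is the size of a spanning forest of the union of all cycles. Thus $R\le\sum(2k-1)$ when the sum is over all cycles, and $R\ge\sum(2k-1)$ when it is over any family of vertex-disjoint cycles.

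\begin{lemma}
\label{lem:graph}
(a) If some $\theta$ has $\theta^\top S(\Gamma)>0$ for every cycle $\Gamma$, then $M\zeta>0$ for some $\zeta$, and so $\Delta=0$. This includes the case of no cycles.
(b) Always $\Delta\le d+R$, with equality if the scores are positively spanning.
\end{lemma}

\begin{proof}
Put $f(i)=\beta_0+u_{1i}$ on rows and $f(j)=-u_{2j}$ on columns. Then $(\beta_0,\theta,f)$ are linear coordinates for $\zeta$, and
\begin{equation}
\label{eq:pot}
(M\zeta)_e=(2y_e-1)\theta^\top w_e+f(\text{tail of }e)-f(\text{head of }e).
\end{equation}

(a) Give arc $e$ the length $(2y_e-1)\theta^\top w_e-t$. For small $t>0$, no cycle has negative length. Let $f(x)$ be the least length of a walk ending at $x$, the empty walk included. Then $f(\text{head})\le f(\text{tail})+\text{length}$ for every arc, so $(M\zeta)_e\ge t$.

(b) The part of $\C$ with $\theta=0$ consists of an arbitrary $\beta_0$ and any $f$ that does not increase along arcs. Such an $f$ is constant on strongly connected components, and it can be made strictly decreasing along all other arcs. This part therefore has dimension $1+q-R$, which gives $\Delta\le d+R$. Summing \eqref{eq:pot} around a cycle shows that $\theta^\top S(\Gamma)\ge0$ on $\C$. If the scores are positively spanning, then $\theta=0$ on all of $\C$, and equality holds.
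\end{proof}

The next two lemmas use the spectral method of \citet{N57}.

\begin{lemma}
\label{lem:spec}
Each point of $\R^d$ has a complex neighbourhood to which $\Lambda=\log\rho$ extends holomorphically and on which, uniformly as $k\to\infty$,
\begin{equation}
\label{eq:trace}
\tr T_\theta^k=e^{k\Lambda(\theta)}\{1+o(1)\}.
\end{equation}
On $\R^d$, the Hessian of $\Lambda$ is positive definite, and $\Lambda(\theta)\to\infty$ as $\|\theta\|\to\infty$.
\end{lemma}

\begin{proof}
The operators $A_\theta$ and $B_\theta$ have bounded kernels and are entire functions of $\theta$ in the Hilbert--Schmidt norm. So $T_\theta$ is trace class. For real $\theta$ its kernel is strictly positive. By Jentzsch's theorem \citep[Theorem V.6.6]{S74}, $\rho(\theta)$ is then a positive, algebraically simple eigenvalue with strictly positive left and right eigenfunctions, and all other eigenvalues have smaller modulus.

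Analytic perturbation theory \citep[Section VII.1]{K76} gives $T_\theta=\rho(\theta)P_\theta+Q_\theta$ on a complex neighbourhood. Here $\rho$ is holomorphic, $P_\theta$ is a rank-one projection, $P_\theta Q_\theta=Q_\theta P_\theta=0$, and $\|Q_\theta^k\|\lesssim(t|\rho(\theta)|)^k$ for some $t<1$. The trace norm $\|Q_\theta\|_1$ is locally bounded and $|\tr Q_\theta^k|\le\|Q_\theta\|_1\|Q_\theta^{k-1}\|$. This proves \eqref{eq:trace}.

By uniform convergence of holomorphic functions, the Hessian of $k^{-1}\log\tr T_\theta^k$ converges to that of $\Lambda$. By \eqref{eq:laplace}, its quadratic form at a real $\xi\ne0$ is $\Var(\xi^\top S)/k$. The variance is taken under the law of the effects and covariates on a fixed route, conditioned on the route being a cycle and tilted by $e^{-\theta^\top S}$. Given the effects, the covariates are independent under this law, with laws equivalent to $\mu$. Let $g(v,v')>0$ be the conditional variance of $\xi^\top w_e$ on an arc with $y_e=1$ whose ends have effects $v,v'$. The kernel $\tilde A(v,v')=g(v,v')A_\theta(v,v')$ is bounded and strictly positive. The law of total variance and cyclic symmetry give
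\[
\frac{\Var(\xi^\top S)}k\ge\frac{\tr(\tilde AB_\theta T_\theta^{k-1})}{\tr T_\theta^k}
\longrightarrow\frac{\tr(\tilde AB_\theta P_\theta)}{\rho(\theta)}>0.
\]

Finally, choose $b>0$ so that the restriction of $\mu$ to $\{\|w\|\le b\}$ is not carried by a hyperplane. Restricting the covariates and effects in \eqref{eq:laplace} to norm at most $b$, and taking $k$th roots, gives
\[
\rho(\theta)\gtrsim\iint_{\|w\|,\|w'\|\le b}e^{\theta^\top(w'-w)}\,\mu(dw)\,\mu(dw').
\]
The right side tends to infinity with $\|\theta\|$, because $w'-w$ is symmetric and nondegenerate.
\end{proof}

\begin{lemma}
\label{lem:mass}
(a) If $\kappa<\kappa_*$, then $\theta_*$ has an open neighbourhood $U$ with
\[
\nu\{\theta^\top s\le0\text{ for some }\theta\in U\}<\infty.
\]
(b) If $\kappa=\kappa_*$ and $\theta_*\ne0$, then $\nu(\theta_*^\top s\le0)<\infty$.

\noindent
(c) Let $\mathcal O$ be a nonempty open cone in $\R^d$. Then $\nu(s\in\mathcal O)=\infty$ if $\kappa>\kappa_*$, and also if $\kappa=\kappa_*$ and $\theta_*^\top s\ge0$ on $\mathcal O$.
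\end{lemma}

\begin{proof}
If $d=0$, the assertions say that $\sum_k\kappa^{2k}\tr T_0^k/k$ is finite exactly when $\kappa<\kappa_*$. This follows from \eqref{eq:trace}. Let $d\ge1$.

(a) By \eqref{eq:laplace},
\begin{equation}
\label{eq:chernoff}
\nu_k(\theta^\top s\le0)\le\tr T_\theta^k.
\end{equation}
So $\nu(\theta^\top s\le0)<\infty$ whenever $\kappa^2\rho(\theta)<1$. Let $U$ be the interior of a simplex around $\theta_*$ whose vertices have this property. If $\theta^\top s\le0$ for some $\theta\in U$, the same is true at one of the vertices.

For the other parts, let $\mathrm P_k(ds)=e^{-\theta_*^\top s}\nu_k(ds)/\tr T_{\theta_*}^k$. Its characteristic function at $\xi$ is $\tr T_{\theta_*-i\xi}^k/\tr T_{\theta_*}^k$. We have $\nabla\Lambda(\theta_*)=0$, and $\Sigma=\nabla^2\Lambda(\theta_*)$ is positive definite. Thus \eqref{eq:trace} has two consequences. First, $S/\sqrt k$ converges in law to $N(0,\Sigma)$ under $\mathrm P_k$. Second, there is $c>0$ such that the characteristic function has modulus $\lesssim e^{-ck\|\xi\|^2}$ on a fixed neighbourhood of zero. Also,
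\begin{equation}
\label{eq:tilt}
\nu(\{k\}\times E)=\frac{1+o(1)}k\Big(\frac\kappa{\kappa_*}\Big)^{2k}\int_Ee^{\theta_*^\top s}\,\mathrm P_k(ds).
\end{equation}

(b) Esseen's inequality \citep[Lemma 1.16]{P95} bounds the probability of any unit interval by $C_t\int_{-t}^t|\varphi|$, where $\varphi$ is the characteristic function, $t>0$ is arbitrary, and $C_t$ depends only on $t$. Applied to $\theta_*^\top S$, it gives $\mathrm P_k(-l-1<\theta_*^\top S\le-l)\lesssim k^{-1/2}$ uniformly in $l$. Multiply by $e^{-l}$ and sum over $l\ge0$. Then \eqref{eq:tilt} is $O(k^{-3/2})$ for $E=\{\theta_*^\top s\le0\}$.

(c) Take a bounded open ball $O\subset\mathcal O$ and $E=\sqrt k\,O$. Then $\mathrm P_k(E)$ has a positive limit. The integrand in \eqref{eq:tilt} is at least $e^{-C\sqrt k}$ for a constant $C$, so the terms tend to infinity if $\kappa>\kappa_*$. If $\kappa=\kappa_*$ and $\theta_*^\top s\ge0$ on $\mathcal O$, the integrand is at least one and the terms are $\gtrsim1/k$.
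\end{proof}

\begin{lemma}
\label{lem:pois}
Mark each cycle of $\D$ by its half-length and its score. The expected number of marks in a Borel set $E$ is at most $\nu(E)$. The numbers of marks in finitely many Borel sets of finite $\nu$-measure converge jointly in law to the corresponding counts of $\Pi$. For fixed $k_0$, whp the cycles of length at most $2k_0$ are vertex-disjoint.
\end{lemma}

\begin{proof}
There are $(q_1)_k(q_2)_k/k$ possible cycles of length $2k$, where $(x)_k$ is the falling factorial. Since $q_1q_2\omega^2=\kappa^2$, the first assertion follows. It allows us to discard, with arbitrarily small error, the marks with $k>k_0$ in any set of finite measure. We may also take the sets to be disjoint.

A joint factorial moment of the counts is a sum over tuples of distinct cycles. Vertex-disjoint routes involve independent variables, so their contribution converges to the corresponding product of intensities. For any other tuple, the union of the cycles is a bipartite graph with all degrees at least two and some degree at least three. If it has $m$ edges, $m_1$ rows and $m_2$ columns, then $m_1,m_2\le m/2$, and one of these inequalities is strict. Its expected number of copies is at most
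\[
q_1^{m_1}q_2^{m_2}\omega^m=\kappa^mq_1^{m_1-m/2}q_2^{m_2-m/2}\to0.
\]
Only finitely many such graphs occur in a given moment. The method of moments gives the Poisson limit, and the same bound gives the disjointness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Lemmas~\ref{lem:cone} and~\ref{lem:single}, whp the posterior is proper if and only if $\Delta+2a>p$. This settles the case $2a>p$. Assume $2a\le p$, and let $\mathcal A$ be the event in \eqref{eq:psi}.

\emph{Step 1: the lower bound.}
By compactness of the unit sphere, a positively spanning set has a finite positively spanning subset, and this subset keeps the property under small perturbations. So $\mathcal A$ is a countable union of events of the form
\[
\text{$\Pi$ has at least $m_l\ge1$ points in $\{k_l\}\times O_l$ for $l=1,\dots,l_0$.}
\]
Here the sets $\{k_l\}\times O_l$ are disjoint, the $O_l$ are rational balls, any choice of one point from each $O_l$ is positively spanning, and $\sum m_l(2k_l-1)>1-2a$. Suppose that such an event holds for the marks of $\D$, with the cycles involved vertex-disjoint. Then Lemma~\ref{lem:graph}(b) gives $\Delta+2a=d+R+2a>p$. Applying Lemma~\ref{lem:pois} to finite unions of these events yields
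\[
\liminf\Pp\ge\psi(\kappa).
\]

The measure $\nu_2$ is equivalent to the law of $w_1-w_2+w_3-w_4$ for independent $w_l\sim\mu$. Its support is therefore symmetric and spans $\R^d$, so $\psi(\kappa)>0$. In the cases of part~1, Lemma~\ref{lem:mass}(c) shows that almost surely $\Pi$ has infinitely many scores in every nonempty open cone. Hence $\psi(\kappa)=1$, which proves part~1.

\emph{Step 2: the upper bound.}
Let $\mathcal E_\theta$ be the event that no point has $\theta^\top s\le0$, and $\mathcal E'$ the event that $\sum(2k-1)\le1-2a$. If the marks of $\D$ satisfy $\mathcal E_\theta$, then $\Delta=0$. If they satisfy $\mathcal E'$, then $\Delta\le d+R\le p-2a$. Both claims follow from Lemma~\ref{lem:graph}, and in both cases the posterior is improper by Lemma~\ref{lem:cone}(a).

If one of these events has positive probability for $\Pi$, it is determined by the counts in finitely many sets of finite $\nu$-measure. So Lemma~\ref{lem:pois}, applied to finite unions, gives
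\begin{equation}
\label{eq:upper}
\limsup\Pp\le1-\Pr\Big(\mathcal E'\cup\bigcup_{\theta\in\mathbb Q^d\cup\{\theta_*\}}\mathcal E_\theta\Big),
\end{equation}
where the probability on the right refers to $\Pi$. In the cases of part~2, Lemma~\ref{lem:mass}(a,b) gives $\Pr(\mathcal E_{\theta_*})=\exp\{-\nu(\theta_*^\top s\le0)\}>0$. This proves part~2.

\emph{Step 3: the bounds agree.}
For part~3, it remains to show, in the cases of part~2, that the union in \eqref{eq:upper} almost surely contains the complement of $\mathcal A$. For $d=0$ that complement is $\mathcal E'$. Let $d\ge1$ and let $\mu$ have a density, so that every $\nu_k$ has one. Put
\[
\Theta=\{\theta:\theta^\top s\ge0\text{ for all scores $s$ of }\Pi\}.
\]
We must show that almost surely either $\Theta=\{0\}$ or one of the events $\mathcal E_\theta$ in \eqref{eq:upper} occurs.

Suppose that $\kappa=\kappa_*$ and $\theta_*\ne0$. By Lemma~\ref{lem:mass}(c), the directions of the scores are dense in the hemisphere $\theta_*^\top s\ge0$. Hence $\Theta$ lies in the ray through $\theta_*$. Almost surely no score is orthogonal to $\theta_*$, so either $\mathcal E_{\theta_*}$ occurs or $\Theta=\{0\}$.

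Suppose that $\kappa<\kappa_*$. First impose the constraints from the points of $\Pi$ outside the set in Lemma~\ref{lem:mass}(a). They define a closed convex cone containing $U$. The remaining points are finite in number and independent of these. Given their number, their scores are independent and have a density. Impose their constraints one at a time.

Let $\Theta'$ be the current cone, assumed to have interior points, and let $s$ be the next score. If $s$ lies outside the polar cone of $\Theta'$, then $\theta^\top s>0$ at some interior point of $\Theta'$, and the new cone still has interior points. If $s$ is interior to the polar cone, the new cone is $\{0\}$. The boundary of a convex set has Lebesgue measure zero, so almost surely one of these cases applies. Thus $\Theta$ is either $\{0\}$ or has a rational interior point $\theta$. In the latter case $\mathcal E_\theta$ occurs, since almost surely no score is zero.
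\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logit}]
Let $v_l\sim G_1$ and $v_l'\sim G_2$ be independent, with $v_{k+1}=v_1$. Traversing the route in its two directions gives
\[
\tr T_\theta^k=\E\prod_{l=1}^kA_\theta(v_l,v_l')B_\theta(v_l',v_{l+1})
=\E\prod_{l=1}^kA_\theta(v_{l+1},v_l')B_\theta(v_l',v_l).
\]
By the Cauchy--Schwarz inequality, $A_\theta(v,v')B_\theta(v',v)\ge K(v,v')^2$. Average the two products above and apply the inequality of arithmetic and geometric means. This gives $\tr T_\theta^k\ge\tr(KK^*)^k\ge\|K\|^{2k}$. Hence $\rho(\theta)\ge\|K\|^2$ for all $\theta$, and $\kappa_*\le1/\|K\|$.

For the logit link, put $g=\sqrt{F(1-F)}$. Then $F(\eta)=e^{\eta/2}g(\eta)$ and $1-F(\eta)=e^{-\eta/2}g(\eta)$, so
\[
A_{\gamma/2}(v,v')=e^{(\alpha+v+v')/2}K(v,v'),\qquad
B_{\gamma/2}(v',v)=e^{-(\alpha+v+v')/2}K(v,v').
\]
The exponential factors cancel around the route, as in the time-reversal symmetry of \citet{LS99}. Therefore
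\begin{equation}
\label{eq:sym}
\tr T_{\gamma/2}^k=\tr(KK^*)^k,
\end{equation}
and $\rho(\gamma/2)=\|K\|^2$ is the minimum of $\rho$. By Jensen's inequality,
\begin{equation}
\label{eq:HS}
\|K\|^2\le\tr KK^*\le\E\big[F(\eta_e)\{1-F(\eta_e)\}\big]\le\varepsilon(1-\varepsilon).
\end{equation}
This proves part~1.

As $\alpha\to-\infty$, the kernel $e^{-\alpha/2}K(v,v')$ increases to $e^{(v+v')/2}\,\E e^{\gamma^\top w/2}$. This limit has rank one and is square integrable, so the convergence also holds in the Hilbert--Schmidt norm. Thus
\[
e^{-\alpha}\|K\|^2\to\big(\E e^{\gamma^\top w/2}\big)^2\,\E e^{v_1}\,\E e^{v_1'}.
\]
By monotone convergence, $e^{-\alpha}\varepsilon\to\E e^{\gamma^\top w}\,\E e^{v_1}\,\E e^{v_1'}$. Taking the ratio proves part~2.

If $2a\le p$, Lemmas~\ref{lem:cone}(a) and~\ref{lem:graph}(a) show that propriety requires a cycle with $\gamma^\top S\le0$. Markov's inequality and Lemma~\ref{lem:pois}, followed by \eqref{eq:chernoff}, \eqref{eq:sym} and \eqref{eq:HS}, give
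\[
\Pp\le\sum_{k\ge2}\frac{\kappa^{2k}}k\tr(KK^*)^k\le\sum_{k\ge2}\frac{h^k}k=-\log(1-h)-h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
In this proof, $h=\kappa^r\varepsilon^{r-1}=\kappa_1\cdots\kappa_r\,\varepsilon^{r-1}$. Let $D$ be the sum, over all levels, of the squared number of observations at the level. Then $\E D=O(N)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:levels}
\text{any $m$ observations meet at least $m^2/D$ levels of each factor.}
\end{equation}
We refer to observations as ones and zeros, according to their responses.

\emph{Part 1.}
Call a nonempty set of observations a \emph{core} if it contains both a one and a zero at every level that it meets. If $\lambda\ge0$ is nonzero and $\lambda^\top M=0$, then the support of $\lambda$ is a core. So if there is no core, Gordan's theorem of the alternative gives $\zeta$ with $M\zeta>0$. Then $\Delta=0$, and the posterior is improper by Lemma~\ref{lem:cone}(a). We show that whp there is no core.

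A core with $m$ observations meets at most $m/2$ levels of each factor. For $m\le\min_jq_j$, the expected number of such cores is at most
\[
\prod_{j=1}^r\Big(\frac{2eq_j}m\Big)^{m/2}\Big(\frac{e(m/2)^r\omega}m\Big)^m
=\big\{C(m/N)^{r/2-1}\big\}^m,
\]
where $C$ depends only on $r$ and $\kappa$. Since $r\ge3$, there is $c>0$ such that the sum over $m\le cN$ tends to zero, by dominated convergence. By \eqref{eq:levels}, it now suffices to show that the union of all cores meets $o(N)$ levels of factor~1 in probability.

A \emph{chain} of length $t$ consists of zeros $f_1,\dots,f_t$ and ones $e_{lj}$, for $1\le l\le t$ and $2\le j\le r$, with the following properties. The observation $e_{lj}$ shares its level of factor $j$ with $f_l$, and $f_{l+1}$ shares its level of factor~1 with $e_{l2}$. The chain \emph{starts} at the factor~1 level of $f_1$. It is \emph{free} if there are no other coincidences among its levels.

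The ones of a free chain have no level in common, so their responses are independent with success probability $\varepsilon$. Bound the probability of the required zeros by one. Each observation attached at a given level of factor $j$ contributes a factor of at most $\omega N^r/q_j=\kappa_j$ to the expected count. The expected number of free chains is therefore at most
\[
q_1\kappa_1^t(\kappa_2\cdots\kappa_r\varepsilon^{r-1})^t=q_1h^t.
\]

By the definition of a core, a chain of length $t$ starts at every level of factor~1 that a core meets. Consider the undirected incidence graph between levels and observations. A chain explores this graph to depth $4t$ without backtracking, so it is free if the ball of radius $4t$ about its start is a tree. For fixed $t$, the expected number of levels whose ball is not a tree is $O(1)$. Indeed, such a level lies in a connected subgraph of bounded size with as many edges as vertices, and each of the finitely many types of such subgraphs has $O(1)$ expected copies.

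The cores thus meet at most $q_1h^t+O(1)$ levels of factor~1 in expectation. Since $h<1$ and $t$ is arbitrary, part~1 follows.

\emph{Part 2.}
Here the constants implied by $\gtrsim$ do not depend on $\alpha\le0$ or $\kappa$, and we assume $h\ge1$.

\emph{Step 1: a homogeneous subsample.}
Choose $b$ so that $G_j([-b,b])>1/2$ for all $j$, and so that the law $\mu_b$ of $w$ given $\|w\|\le b$ is not carried by a hyperplane. Whp each factor has at least $N'=\lfloor\min_jq_j/2\rfloor$ levels with true effects in $[-b,b]$. Condition on the effects, and keep $N'$ such levels of each factor. On the resulting array, the true linear predictor is within $b'=b(r+\|\gamma\|)$ of $\alpha$ whenever $\|w_e\|\le b$.

Generate the responses as $y_e=1\{U_e\le F(\eta_e)\}$ with independent uniform $U_e$. Among the observations in this array with $\|w_e\|\le b$, call $e$ a \emph{sure one} if $U_e\le F(\alpha-b')$, and a \emph{sure zero} if $U_e>F(b')$. Independently over cells, these types occur with constant probabilities $\omega_1$ and $\omega_0$. Given the types, their covariates are independent with law $\mu_b$. For the logit link, $\varepsilon\le\E e^{\eta_e}\lesssim e^\alpha\lesssim F(\alpha-b')$. Hence
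\[
\omega_1\gtrsim\omega\varepsilon,\qquad\omega_0\gtrsim\omega.
\]
The numbers of both types tend to infinity. As in Lemma~\ref{lem:single}, whp the differences between their covariates are positively spanning, and so $\C_\emptyset=\{0\}$.

\emph{Step 2: a subarray built from ones.}
Whp there are $\gtrsim\kappa\varepsilon N$ sure ones. Reveal their cells in random order. Until $N'/(2r)$ have been revealed, each new cell has no level in common with the earlier ones with conditional probability at least $1/2$. So there is a deterministic $m\gtrsim N\min(1,\kappa\varepsilon)$ such that whp we can select $m$ sure ones with pairwise distinct levels, without looking at their covariates. Their levels form a subarray of $m^r$ cells.

Given the positions of all sure ones, each other cell of the subarray is a sure zero independently, with a common probability of at least $\omega_0$. Whp only $O(N)$ cells are excluded. Moreover,
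\[
\omega_0m^{r-1}\gtrsim\kappa\min(1,\kappa\varepsilon)^{r-1}=\min(\kappa,h)\ge h^{1/r}.
\]
Let $\ell$ be an integer depending only on $r$, to be chosen below. If $h>H$ with $H$ large enough, whp the subarray contains at least $\ell m$ sure zeros. Select $\ell m$ of them at random. Up to a total variation error $O(N^2/m^r)=o(1)$, their cells and covariates form an independent sample from $\mathrm Q$, the product of the uniform law on the subarray and $\mu_b$.

\emph{Step 3: a quantile bound.}
By the uniform law of large numbers for half-spaces, whp the empirical law of the covariates of the $m$ selected ones is within $1/(2r+2)$ of $\mu_b$ on every half-space. We claim that then
\begin{equation}
\label{eq:quant}
\mathrm Q\{\eta(\zeta)\ge0\}\ge c_r:=\tfrac12(r+1)^{-r-1}\qquad\text{for all }\zeta\in\C.
\end{equation}

Fix $\zeta\in\C$ and pick one of the selected ones uniformly. Its predictor $\eta_e(\zeta)$ is a sum $V_0+\dots+V_r\ge0$, where $V_0=x_e^\top\beta$ and $V_j$ is the coordinate of $u_j$ at its level. Let $t_j$ be the largest number with $\Pr(V_j\ge t_j)\ge1/(r+1)$. Then $\Pr(V_j>t_j)<1/(r+1)$ for each $j$. So some selected one has $V_j\le t_j$ for all $j$, and therefore $t_0+\dots+t_r\ge0$.

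Under $\mathrm Q$, the $r+1$ terms of the predictor are independent. For $j\ge1$, the $j$th term has the law of $V_j$. The remaining term is at least $t_0$ with probability at least $1/(2r+2)$. This proves \eqref{eq:quant}.

\emph{Step 4: many forced equalities.}
On the subarray, the sets $\{\eta(\zeta)\ge0\}$ have Vapnik--Chervonenkis dimension at most $m'=rm+p$. By the Vapnik--Chervonenkis inequality and Sauer's lemma \citep[Chapters 12 and 13]{DGL96}, the probability that one of them has sample frequency more than $c_r/2$ away from its $\mathrm Q$-measure is at most
\[
8(e\ell m/m')^{m'}\exp(-\ell mc_r^2/128).
\]
Choose $\ell$ so large that this tends to zero. Then whp every $\zeta\in\C$ has $\eta_e(\zeta)\ge0$ on at least $c_r\ell m/2$ zeros. Since $\eta_e(\zeta)\le0$ on all zeros, these inequalities are equalities.

Let $J$ be nonempty, and apply this to a point in the relative interior of $\C_J$. A linear form that has one sign on $\C_J$ and vanishes at such a point vanishes on all of $\C_J$. So at least $c_r\ell m/2$ of the forms $\eta_e$ vanish on $\C_J$. Forms with different levels of a factor $j\in J$ are linearly independent in the variables $\beta$ and $(u_j)_{j\in J}$. By \eqref{eq:levels}, $\Delta_J\to\infty$ in probability. Lemma~\ref{lem:cone}(b) completes the proof.
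\end{proof}

\end{document}
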